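# Tight Inapproximability of Sensor Selection for Transmitter Localization under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter is in one of $m$ equally likely configurations, and $B$ sensors may be read to identify it. Guessing without any sensor approximates the best accuracy within a factor of $m$. We prove that, under the Exponential Time Hypothesis (ETH) and for worst-case signal propagation, no polynomial-time algorithm improves this factor to $m^{1-\varepsilon}$. This holds with independent Gaussian noise, whether the sensors are chosen in advance (offline) or one reading at a time (online). For online selection it holds even when the best policy almost never errs.

Offline selection behaves differently when its optimum almost never errs. With $\beta B$ sensors, for a fixed integer $\beta$, a known greedy rule then has accuracy $\Omega(m^{-e^{-\beta}})$. We show that exceeding $m^{-0.6e^{-\beta}}$ is impossible in polynomial time unless NP $\subseteq$ BPP. Our construction also determines, under ETH, the approximation exponent of Max Partial VC Dimension.

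## I. INTRODUCTION

A spectrum monitoring system can usually afford to read only a few of its sensors. Bhattacharya, Zhan, Maji, Gupta, Das and Djurić [1] formalized the resulting choice as the *Localization Sensor Selection* (LSS) problem. Each possible transmitter configuration is a hypothesis. The task is to choose $B$ sensors that maximize the probability of identifying the true one. No propagation model is assumed, so the mean readings can form any table.

They observed that this accuracy is not submodular once there are three hypotheses. They proposed a greedy algorithm for a surrogate objective, and named stronger guarantees as future work. The underlying question is how close to the optimal accuracy an efficient algorithm can come.

There is reason to hope for a good answer. For conditionally independent sensors, information gain can be maximized within a factor of $1-1/e$ [13]. For noiseless binary sensors, the number needed to distinguish *all* hypotheses can be approximated within a logarithmic factor [19]. We show that accuracy under a budget admits nothing comparable.

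**Our Contributions.** All our lower bounds use equal priors and independent Gaussian noise of equal variance. They concern worst-case tables of means, and make no claim about any particular path-loss law.

1) We settle the approximation exponent of LSS under ETH. It is hard to distinguish instances where $\log_2 m$ sensors give accuracy $m^{-\varepsilon}$ from instances where even $m^{1/\log\log m}$ adaptive readings give at most $m^{-1+\varepsilon}$ (Theorem 1).

2) For online selection we obtain the same conclusion with a nearly perfect optimum. Under ETH, accuracy $1-2^{-m}$ cannot be distinguished from $m^{-1+\varepsilon}$, even if the budget in the second case is multiplied by any constant (Theorem 2).

3) Assuming only NP $\not\subseteq$ BPP, we rule out the offline ratio $m^{1/2-\varepsilon}$. When the offline optimum is nearly perfect, we locate the best exponent of the accuracy loss with $\beta B$ sensors between $0.6e^{-\beta}$ and $e^{-\beta}$ (Theorem 3 and Proposition 1).

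## II. BACKGROUND AND MOTIVATION

**Problem Setting.** The true hypothesis $h$ is uniform on a set of size $m$. Sensor $s$ reads
$$x_s=\mu_s(h)+g_s,$$
where the $g_s$ are independent standard Gaussians. The input lists all the means $\mu_s(h)$ explicitly. This is the model of [1] with identity covariance. We write $O_{\rm acc}(T)$ for the success probability of the maximum a posteriori rule on a sensor set $T$. Throughout, $\log$ has base 2.

**Noiseless Tables.** Our reductions first build a *table* of integers $f_s(h)$, in which reading $s$ returns $f_s(h)$ exactly. Let $N(T)$ be the number of distinct vectors $(f_s(h))_{s\in T}$. A deterministic procedure *identifies* $h$ if it outputs $h$ when $h$ is true. Thus reading $T$ can identify $N(T)$ hypotheses and no more.

**Complexity Assumptions.** ETH asserts that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$.

A *2-CSP* consists of an alphabet $\Sigma$, a loopless graph with $k$ edges and no isolated vertices, and a list of allowed symbol pairs for each edge. Its *value* is the largest fraction of edges satisfied by an assignment of symbols to vertices.

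**Fact 1.** *Assume ETH, and fix $\delta>0$. No algorithm with running time $F(k)|\Sigma|^{O(1)}$, for computable $F$, distinguishes satisfiable 2-CSPs from those of value at most $\delta$.*

For some $\delta<1$, this is the Parameterized Inapproximability Hypothesis [3], which Guruswami, Lin, Ren, Sun and Wu derived from ETH [4]. It extends to every $\delta>0$ by repeating the edge–vertex game a constant number of times, using Rao's alphabet-independent repetition theorem [5]. We use ETH only through Fact 1.

## III. HARDNESS OF SENSOR SELECTION

We first define the two selection problems and a hypothesis model common to both reductions. We then treat offline selection, online selection, and bounds from NP-hardness. Proofs are in the appendices.

### A. Problem Formulation

Let $\mathrm{OFF}(b)=\max_{|T|\le b}O_{\rm acc}(T)$. An *online policy* takes at most $b$ readings, chooses each sensor after seeing the earlier readings, and then outputs a hypothesis. It may read a sensor again with fresh noise. Let $\mathrm{ON}(b)$ be the best accuracy of such a policy. Then
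$$1/m\le \mathrm{OFF}(b)\le \mathrm{ON}(b)\le 1,$$
so blind guessing is an $m$-approximation for both problems.

Given a table and a budget $B$, we form a Gaussian instance by setting $\mu_s=\Delta f_s$, with $\Delta=4(m+B)$.

**Lemma 1.** *(a) If an offline or online procedure identifies $M$ hypotheses with $B$ noiseless readings, then a procedure of the same kind has accuracy at least $(1-2^{-m})M/m$ on the Gaussian instance.*

*(b) For every $T$, $O_{\rm acc}(T)\le N(T)/m$. If no deterministic policy identifies more than $M$ hypotheses with $b$ noiseless readings, then $\mathrm{ON}(b)\le M/m$.*

### B. Hypothesis Model

Fix an integer $c\ge4$ and put $\delta=1/(4c^5)$. Given a 2-CSP with $k$ edges, set
$$t=2ck,\qquad q=2^{\ell},\qquad m=q^t.$$
The integer $\ell\ge2$ is chosen in Appendix C, and ensures $m\ge 2k|\Sigma|$.

The hypotheses are the elements of the field $\mathbb F_m$. Write each as a string of $\log m$ bits. Cut the string into $k$ *blocks* of $2c\ell$ bits, one block $h_{vw}$ for each edge $vw$.

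For each vertex $v$ and symbol $\alpha$, reserve a set $P_{v,\alpha}\subset\mathbb F_m$ of $\deg(v)$ points, with all these sets disjoint. A *key* of the edge $vw$ is a set $P_{v,\alpha}\cup P_{w,\alpha'}$ such that $(\alpha,\alpha')$ is allowed on that edge.

**Lemma 2.** *If the 2-CSP is satisfiable, some set of $2k$ points contains a key of every edge. If its value is at most $\delta$, a set of fewer than $t$ points contains keys of at most $2k/c$ edges.*

Points are linked to hypotheses by the field norm
$$\mathrm{Nm}(y)=y^{1+q+\dots+q^{t-1}}\in\mathbb F_q .$$
The following threshold property is known [6], [8], and was brought into parameterized hardness by Lin [9].

**Lemma 3.** *(a) If $\mathrm{Nm}(h+x)$ is prescribed at $t$ distinct points $x$, at most $t!$ hypotheses $h$ fit.*

*(b) For any $K$ distinct points, at least $m/q^K-3K\sqrt m$ hypotheses satisfy $\mathrm{Nm}(h+x)=1$ at all of them.*

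In both reductions, a sensor discloses bits of $h_{vw}$ only when the norms on a key of $vw$ take specified values. In a satisfiable instance, $2k$ norm conditions unlock every block. In an instance of small value, unlocking more than a $2/c$ fraction of the blocks imposes $t$ conditions, which almost no hypothesis meets. Using many keys of one edge does not help, because they all disclose the same block.

### C. Offline Selection

Create a sensor for each edge $vw$, each key $P$ of that edge, and each position $j$ in its block. Its table entry is
$$f_{vw,P,j}(h)=\begin{cases}\text{bit $j$ of }h_{vw},&\text{if }\mathrm{Nm}(h+x)=1\text{ for all }x\in P,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

**Theorem 1.** *Assume ETH, and fix $\varepsilon\in(0,1/2)$. No polynomial-time algorithm distinguishes the following cases, even when $B=\log m$ and the means take only two values:*

- *YES: $\mathrm{OFF}(B)\ge m^{-\varepsilon}$.*
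- *NO: $\mathrm{ON}(b)\le m^{-1+\varepsilon}$ for all $b\le m^{1/\log\log m}$.*

*In particular, LSS has no polynomial-time $m^{1-\varepsilon}$-approximation for any fixed $\varepsilon>0$.*

### D. Online Selection

An online policy can measure the norms before it unlocks the blocks. We use two kinds of sensors.

- A *probe* is specified by a point $x$ and an index $j\le\ell$. It returns bit $j$ of $\mathrm{Nm}(h+x)$, under a fixed $\ell$-bit encoding of $\mathbb F_q$.
- A *gate* is specified by an edge $vw$, a key $P$ of that edge, and values $(a_x)_{x\in P}$ in $\mathbb F_q$. It is *open* if $\mathrm{Nm}(h+x)=a_x$ for all $x\in P$. An open gate returns $1+h_{vw}$, with the block read as an integer. A closed gate returns 0.

**Theorem 2.** *Assume ETH, and fix $\varepsilon\in(0,1/2)$ and an integer $\beta\ge1$. No polynomial-time algorithm distinguishes the following cases:*

- *YES: $\mathrm{ON}(B)\ge1-2^{-m}$.*
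- *NO: $\mathrm{ON}(\beta B)\le m^{-1+\varepsilon}$.*

The accuracy of an efficient policy can be estimated by simulation. Under the randomized form of ETH, Theorems 1 and 2 therefore also rule out efficient randomized policies with accuracy $2m^{-1+\varepsilon}$ on all YES instances, within the stated numbers of readings.

### E. Bounds from NP-Hardness

The instances above have logarithmic budgets. For larger budgets, we obtain polynomial gaps from NP-hardness alone. The tool is a randomized product in the style of Berman and Schnitger [17].

**Lemma 4.** *Fix constants $1\le X<Z\le m_0$ and $\eta>0$, and let*
$$\kappa=\frac{\ln(Z/X)}{\ln(m_0^2/X)}.$$
*Suppose we can efficiently sample tables $\tau$, each with $m_0$ hypotheses, on a common set of $n\ge2$ sensors. Then we can build in randomized polynomial time a table with $m$ hypotheses, and a number $a>0$, such that the following holds with probability at least $1-e^{-2}$. For every nonempty $T$:*

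*(i) if $N_\tau(T)\ge Z$ for all $\tau$, then $N(T)\ge am$;*

*(ii) if $\mathbb E_\tau N_\tau(T)\le X$, then $N(T)\le a\,m^{1-\kappa+\eta}$.*

*Moreover, (i) always holds, and $a=1$ when $Z=m_0$.*

**Theorem 3.** *Fix $\varepsilon>0$ and an integer $\beta\ge1$. Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm that selects at most $\beta B$ sensors achieves either of the following with probability $2/3$:*

*(a) accuracy greater than $m^{-0.6e^{-\beta}}$ on every instance with $\mathrm{OFF}(B)\ge1-2^{-m}$;*

*(b) accuracy at least $m^{-1/2+\varepsilon}\,\mathrm{OFF}(B)$ on every instance.*

### F. What Greedy Selection Achieves

The next bound is a short consequence of Krause and Guestrin's analysis [13] and Fano's inequality.

**Proposition 1.** *Let $a=\mathrm{OFF}(B)$ and fix an integer $\beta\ge1$. Greedy maximization of information gain for $\beta B$ steps can be run in randomized polynomial time so that, with probability at least $2/3$,*
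$$O_{\rm acc}(T)\ge\tfrac14\,m^{-1+(1-e^{-\beta})a}.$$

When $a\ge1-2^{-m}$, this is at least $m^{-e^{-\beta}}/8$. So the exponent in Theorem 3(a) is optimal up to the factor $0.6$. It also follows that Theorem 2 has no offline counterpart for small $\varepsilon$.

### G. Generalizations

**Weak Signals.** Theorem 1 does not depend on a large $\Delta$. Take $\Delta=1$ and replace each sensor by $\lceil8\ln(4\log m)\rceil$ copies. Averaging the copies recovers all $\log m$ bits with probability at least $1/2$, which is all that Appendix C needs. The NO bound is unaffected. Hence the theorem holds with means in $\{0,1\}$ and $B=O(\log m\log\log m)$.

**Noiseless Problems.** Appendices C and D prove their bounds for the tables themselves. Under ETH, this has three consequences.

- *Max Partial VC Dimension* [2] asks to maximize $N(T)$ over $B$ columns of a binary table with $m$ rows. It has no polynomial-time $m^{1-\varepsilon}$-approximation.
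- The same holds for maximizing the number of objects identified by a depth-$B$ decision tree over given binary tests.
- The best information gain of an online policy has no constant-factor polynomial-time approximation. In Theorem 2, it is $\log m$ in the YES case. In the NO case a deterministic policy has at most $m^\varepsilon$ transcripts, so it is at most $\varepsilon\log m$.

## IV. EVALUATION OF EARLIER GUARANTEES

Theorem 3 of [1] states that the auxiliary greedy algorithm returns a set with
$$P_{\rm err}(T)\le0.37+0.63\,k'P_{\rm err}(\mathrm{OPT}),$$
where $P_{\rm err}=1-O_{\rm acc}$ and $k'<m$. On the instances of our Theorem 3(a), this would give accuracy $0.63-o(1)$. No polynomial-time algorithm has that guarantee unless NP $\subseteq$ BPP.

The gap in the argument of [1] is a normalization. The greedy theorem [14] controls the *increase* of a submodular objective over its value on the empty set. For equal priors, the auxiliary objective has value $1-(m-1)/2$ there, and this negative term cannot be dropped.

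Our results do not conflict with the experiments in [1]. They show that an explanation of those experiments must use some structure of real propagation beyond Gaussian noise and independence.

## V. RELATED WORK

**Sensor and Test Selection.** Information gain [13] and full identification [19] have good approximations, as noted above. Bhargav, Ghasemi and Sundaram [21] give greedy guarantees for penalties defined through observationally equivalent hypotheses. These results do not approximate the Bayes accuracy at a given budget.

**Partial VC Dimension.** Bazgan, Foucaud and Sikora [2] introduced the noiseless binary problem. They gave the ratio $\min\{2^B,m\}/(B+1)$ and excluded an approximation scheme unless P = NP. For the VC dimension itself, Manurangsi and Rubinstein [15] proved constant-factor hardness. Manurangsi [16] excluded a factor $o(\log n)$, for input size $n$, under randomized Gap-ETH. His reduction from bicliques is the closest precedent for (1), since it also lets adjacency in a bipartite graph decide which entries carry information. We know of no earlier polynomial-factor lower bound for Max Partial VC Dimension, or for LSS with independent noise.

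**Online Selection of Sensors.** Chen, Hassani, Karbasi and Krause [22] and Gan, Jia and Li [20] give guarantees for greedy policies under noise-separation assumptions, at logarithmic or polylogarithmic overhead in readings. Theorem 2 shows how much accuracy can be lost when the overhead is constant.

**Techniques.** Besides the norm graphs [6], [8], [9] and randomized products [17] credited above, Appendix F hides a question inside a random tuple. This device is related to Moshkovitz's fortification [18].

## VI. CONCLUSION

Under ETH and worst-case propagation, blind guessing has the optimal approximation exponent for both offline and online sensor selection. A nearly perfect optimum improves the offline exponent, but leaves the online exponent unchanged. Two questions remain open: whether the offline factor $m^{1-\varepsilon}$ is NP-hard with independent noise, and what the exact exponent is in Theorem 3(a).

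# Appendix

## APPENDIX A: PROOF OF LEMMA 1

For (a), round each $x_s/\Delta$ to the nearest integer and run the noiseless procedure. The probability of any wrong rounding is at most $2Be^{-\Delta^2/8}\le2^{-m}$.

For (b), a procedure with noiseless readings can simulate the Gaussian instance by generating the noise itself. Fixing its randomness to the best outcome gives a deterministic procedure with at least the same accuracy. That accuracy is the fraction of hypotheses it identifies. $\square$

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* For a satisfying assignment $(\alpha_v)$, take $\bigcup_vP_{v,\alpha_v}$. It has $\sum_v\deg(v)=2k$ points.

Now suppose the value is at most $\delta$, and let $|Y|<t$. Put $L_v=\{\alpha:P_{v,\alpha}\subseteq Y\}$. By disjointness,
$$\sum_v\deg(v)\,|L_v|<2ck.$$
So fewer than $k/c$ edges touch a vertex with $|L_v|>2c^2$.

Give each vertex an independent uniform symbol from $L_v$, or any symbol if $L_v$ is empty. Each remaining edge with a key in $Y$ is satisfied with probability at least $1/(4c^4)$. There are therefore at most $4c^4\delta k=k/c$ such edges. $\square$

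*Proof of Lemma 3.* (a) Kollár, Rónyai and Szabó [6] prove the following over any field. If $a_{1j},\dots,a_{tj}$ are distinct for each $j$, then the system
$$\prod_{j=1}^t(z_j-a_{ij})=b_i,\qquad i=1,\dots,t,$$
has at most $t!$ solutions. Now
$$\mathrm{Nm}(h+x_i)=\prod_{j=0}^{t-1}\bigl(h^{q^j}+x_i^{q^j}\bigr),$$
and each map $x\mapsto x^{q^j}$ is injective. Distinct hypotheses thus give distinct solutions $(h^{q^j})_j$ of such a system.

(b) Let $\chi$ be a multiplicative character of $\mathbb F_m$ of order $d=q-1$. For $y\ne0$, the indicator of $\mathrm{Nm}(y)=1$ equals $d^{-1}\sum_{j=0}^{d-1}\chi(y^j)$. The required count is therefore
$$d^{-K}\sum_{j_1,\dots,j_K=0}^{d-1}\ \sum_{h\notin\{-x_1,\dots,-x_K\}}\chi\Bigl(\prod_i(h+x_i)^{j_i}\Bigr).$$
The inner sum for the zero tuple is $m-K$.

For any other tuple, the polynomial is monic, is not a $d$-th power, and has at most $K$ distinct roots. Weil's bound [7, Theorem 5.41] says that its character sum over $\mathbb F_m$ has modulus at most $(K-1)\sqrt m$. Omitting $K$ points changes the sum by at most $K$. Hence the count is at least
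$$\frac{m-K}{d^K}-(K-1)\sqrt m-K\ \ge\ \frac m{q^K}-3K\sqrt m.\qquad\square$$

## APPENDIX C: PROOF OF THEOREM 1

**Parameters.** Take $c\ge3/\varepsilon$. There is a computable threshold $m_*(k)$ such that every $m\ge m_*(k)$ satisfies
$$6k\sqrt m\le\tfrac12m^{1-1/c},\qquad 4\le m^{1/c},\qquad t!\,\bigl(m^{1/\log\log m}+1\bigr)^t\le m^{1/c}.\tag{2}$$
Choose the least $\ell\ge2$ for which $m\ge\max\{m_*(k),2k|\Sigma|\}$. Then $m$ is at most $4^t$ times this maximum. The field and the table can be built in time polynomial in $m$.

By Fact 1, it remains to show that satisfiable 2-CSPs give YES instances and those of value at most $\delta$ give NO instances.

**Satisfiable case.** Take the $2k$ points of Lemma 2. For each edge, choose a key among these points and select its sensors for all positions $j$. This uses $B=\log m$ sensors.

Since $q^{2k}=m^{1/c}$, Lemma 3(b) and (2) give at least $\frac12m^{1-1/c}$ hypotheses with norm 1 at all $2k$ points. For each of them, the selected sensors return every bit of $h$. Lemma 1(a) gives
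$$\mathrm{OFF}(B)\ge\tfrac14m^{-1/c}\ge m^{-\varepsilon}.$$

**Small-value case.** Fix a deterministic policy with $b$ noiseless readings, and run it on $h$. Let $Y$ be the union of the keys of the sensors that have returned 1 so far. Every $x\in Y$ satisfies $\mathrm{Nm}(h+x)=1$. *Interrupt* the run as soon as $|Y|\ge t$.

Call a reading *old* if its key is already contained in $Y$ when it is taken, and *new* otherwise. We encode the run, up to its end or interruption, by two records.

1. We record the times of the new readings that return 1. Each enlarges $Y$, so there are at most $t$ of them. This record has at most $(b+1)^t$ possibilities.

2. By (1), an old reading returns a bit of $h$. We record that bit the first time an old reading asks for its position. All old keys lie in one set of fewer than $t$ points, namely the last value of $Y$ below that size. By Lemma 2, at most $(2k/c)(2c\ell)=4k\ell$ positions occur. After padding with zeros, this record has at most $2^{4k\ell}=m^{2/c}$ possibilities.

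The two records determine the transcript. Indeed, the transcript so far determines both $Y$ and the next sensor. The first record supplies the answer if the reading is new, and the second supplies it if the reading is old.

An uninterrupted transcript leads to one output, so it accounts for at most one identified hypothesis. An interrupted transcript fixes $t$ norms. By Lemma 3(a), it accounts for at most $t!$ hypotheses, whatever the policy does afterwards. For $b\le m^{1/\log\log m}$, the policy therefore identifies at most
$$t!\,(b+1)^t\,m^{2/c}\le m^{3/c}\le m^\varepsilon$$
hypotheses. Lemma 1(b) gives the NO bound.

**Approximation.** On a YES instance, an $m^{1-3\varepsilon}$-approximation would return $T$ with $N(T)\ge mO_{\rm acc}(T)\ge m^{2\varepsilon}$. On a NO instance from the reduction, every feasible $T$ has $N(T)\le m^\varepsilon$. Computing $N(T)$ distinguishes the two. Since $\varepsilon$ is arbitrary, the last claim follows. $\square$

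## APPENDIX D: PROOF OF THEOREM 2

Take $c\ge(2\beta+3)/\varepsilon$, and choose $\ell$ as in Appendix C. There are $m\ell$ probes and at most $k|\Sigma|^2q^{2k}$ gates, so the table has size polynomial in $m$. Set
$$B=2k\ell+k\le(2/c)\log m.$$

**Satisfiable case.** Use $2k\ell$ probes to learn $\mathrm{Nm}(h+x)$ at the $2k$ points of Lemma 2. For each edge, read the gate given by a key among these points and the values just learned. All $k$ gates are open, so every block is disclosed. This identifies every $h$, and Lemma 1(a) gives $\mathrm{ON}(B)\ge1-2^{-m}$.

**Small-value case.** Fix a deterministic policy with $\beta B$ noiseless readings. Let $Y$ be the union of the keys of the gates found open so far. Interrupt the run when an open gate brings $|Y|$ to at least $t$, before the block of that gate is disclosed.

Encode the run by two records.

1. For each reading, record one bit: the answer of the probe, or whether the gate is open. After padding, this record has at most $2^{\beta B}\le m^{2\beta/c}$ possibilities.

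2. Record each block when it is first disclosed. The keys involved lie in a set of fewer than $t$ points, so Lemma 2 allows at most $2k/c$ blocks. After padding, this record has at most $m^{2/c}$ possibilities.

Again the records determine the transcript up to its end or interruption. An interrupted transcript fixes $\mathrm{Nm}(h+x)$ for every $x\in Y$, because these values are part of the descriptions of the open gates. It therefore fits at most $t!$ hypotheses. By (2), the policy identifies at most
$$t!\,m^{(2\beta+2)/c}\le m^{(2\beta+3)/c}\le m^\varepsilon$$
hypotheses. Lemma 1(b) and Fact 1 complete the proof. $\square$

## APPENDIX E: PROOF OF LEMMA 4

For a sufficiently large constant $C$, put
$$D=\lceil C\ln n\rceil,\qquad M=\lceil(n+2)(m_0/X)^D\rceil,\qquad a=(Z/m_0)^D.$$
Draw independent tables $\tau_{ij}$ for $i\le M$ and $j\le D$. A hypothesis of the new table is an index $i$ together with one hypothesis from each of $\tau_{i1},\dots,\tau_{iD}$. A sensor returns $i$ and its $D$ entries, encoded as one integer.

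Then $m=Mm_0^D$ is polynomial in $n$. For nonempty $T$,
$$N(T)=\sum_{i=1}^M\prod_{j=1}^DN_{\tau_{ij}}(T).$$
This gives (i).

Let $T$ be as in (ii). Then $W=N(T)/m_0^D$ is a sum of independent variables in $[0,1]$, with mean at most $\lambda:=M(X/m_0)^D$. Hence
$$\Pr[W\ge3\lambda]\le e^{-3\lambda}\,\mathbb Ee^W\le e^{-3\lambda+(e-1)\lambda}\le e^{-\lambda}.$$
Since $\lambda\ge n+2$, a union bound over at most $2^n$ sets has failure probability at most $e^{-2}$. Outside that event, every such $T$ satisfies
$$N(T)\le3MX^D=3am\,(m_0^2/X)^{-\kappa D}.$$
Finally, $m\le2(n+2)(m_0^2/X)^D$ and $\kappa\le1$, so $N(T)\le6(n+2)\,a\,m^{1-\kappa}$. As $m\ge2^D$, a large enough $C$ ensures $6(n+2)\le m^\eta$. $\square$

## APPENDIX F: PROOF OF THEOREM 3

In each part we reduce an NP-hard gap problem to a distribution of tables. In the YES case, some $B$ sensors meet the premise of Lemma 4(i). In the NO case, every nonempty set of at most $\beta B$ sensors meets the premise of (ii).

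We then apply Lemmas 4 and 1, run the supposed algorithm, and accept if its output has $N(T)>a\,m^{1-\kappa+\eta}$. Since $N(T)\ge mO_{\rm acc}(T)$, this decides the gap problem with bounded error on large instances. We only need $\kappa-\eta>0.6e^{-\beta}$ and $a=1$ for (a), and $\kappa-\eta>1/2-\varepsilon$ for (b).

**Part (a).** For every fixed $\eta'>0$, it is NP-hard to distinguish the following set systems [10], [11]:

- $B$ sets cover the universe;
- any $\beta B$ sets leave at least a fraction $e^{-\beta}-\eta'$ uncovered.

Make each set a sensor. For a uniformly random element $\tau$, the table has hypotheses 0 and 1. A sensor returns the hypothesis if its set contains $\tau$, and returns 0 otherwise. Thus $N_\tau(T)$ is 2 if $T$ covers $\tau$, and 1 if not.

Take $m_0=Z=2$ and $X=2-u+\eta'$, where $u=e^{-\beta}\le1/e$. As $\eta'\to0$, we have $\kappa\to\theta/(1+\theta)$, where
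$$\theta=-\log(1-u/2)\ge\frac{u/2+u^2/8}{\ln2}.$$
The function $(1/2+u/8)(1-0.6u)/\ln2$ is decreasing and exceeds $0.61$ at $u=1/e$. So $\theta(1-0.6u)>0.6u$, which means $\theta/(1+\theta)>0.6u$. Choosing $\eta$ and $\eta'$ small proves (a).

**Part (b).** A projection game consists of a biregular bipartite graph on $V\cup U$ and maps $\pi_{vu}:\Sigma_V\to\Sigma_U$ on its edges. An edge is satisfied when its map sends the label of $v$ to that of $u$. For each $\delta'>0$ there are constant-size alphabets for which distinguishing satisfiable games from games of value at most $\delta'$ is NP-hard [10], [12].

Fix a large integer $r$ and put $m_0=r^22^r$. Then choose an integer $R$ and $\delta'>0$ so that
$$m_0\,(r^2/R+r^4\delta')\le1.\tag{3}$$
The sensors are the pairs $(w,\alpha)\in V^R\times\Sigma_V^R$, and $B=|V|^R$.

To sample a table, draw a uniform $u\in U$ and a uniform function $g:\Sigma_U\to[r^2]$. Given $u$, draw $r$ independent *queries* $(w_i,p_i)$. Here $p_i$ is uniform in $[R]$, the coordinate $w_i(p_i)$ is a uniform neighbor of $u$, and the other coordinates of $w_i$ are independent and uniform in $V$.

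Say that $(w,\alpha)$ *matches* query $i$ at $y\in[r^2]$ if
$$w=w_i\qquad\text{and}\qquad g\bigl(\pi_{w(p_i)u}(\alpha(p_i))\bigr)=y.$$
The hypotheses are the pairs $(y,z)\in[r^2]\times\{0,1\}^r$. A sensor returns $y$ and the bits $z_i$ of the queries it matches at $y$. For nonempty $T$, it follows that
$$N_\tau(T)=\sum_y2^{J_y},$$
where $J_y$ counts the queries matched at $y$ by some sensor of $T$.

If the game is satisfiable, select for each $w$ the tuple of its satisfying labels. When $y$ is the image under $g$ of the label of $u$, all queries are matched. So we may take $Z=2^r$.

Now let the value be at most $\delta'$, and let $|T|\le\beta B$. Call $w$ *heavy* if more than $r$ sensors of $T$ have first component $w$. At most a fraction $\beta/r$ of the tuples are heavy. We exclude two rare events.

*Too many heavy queries.* Let $F$ be the indicator of heaviness under the uniform measure on $V^R$. Put $F_p(v)=\mathbb E[F\mid w(p)=v]-\mathbb EF$. The functions $F_p(w(p))$ are projections of $F$ onto mutually orthogonal subspaces, so $\sum_p\mathbb EF_p^2\le1$.

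Given $u$, a query is heavy with probability
$$\rho(u)=\mathbb EF+\mathbb E_{p}\,\mathbb E_{v\sim u}F_p(v).$$
Jensen's inequality and biregularity give $\mathbb E_u(\rho(u)-\mathbb EF)^2\le1/R$. Hence $\rho(u)>(\beta+1)/r$ has probability at most $r^2/R$.

*Agreement between queries.* If $w_i$ is heavy, put $L_i=\emptyset$. Otherwise put
$$L_i=\{\pi_{w_i(p_i)u}(\alpha(p_i)):(w_i,\alpha)\in T\},$$
so that $|L_i|\le r$.

Consider the following random labeling of the game. A vertex $v$ places itself at a uniform position $p$ of an otherwise uniform tuple $w$. It picks a uniform sensor $(w,\alpha)\in T$ and takes the label $\alpha(p)$, or any label if there is no such sensor. A vertex $u$ independently runs this procedure for a uniform neighbor and projects the result.

The expected fraction of satisfied edges is at least $r^{-2}\Pr[L_1\cap L_2\ne\emptyset]$, and it is at most $\delta'$. Thus the lists fail to be pairwise disjoint with probability at most $r^4\delta'$.

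By (3), the two excluded events contribute at most 1 to $\mathbb E_\tau N_\tau(T)$. Neither event depends on $g$.

When the lists are disjoint, the events $y\in g(L_i)$ are independent over $g$, and each has probability at most $1/r$. If $H$ queries are heavy, this gives
$$\mathbb E_g2^{J_y}\le2^H(1+1/r)^r\le e\,2^H.$$
For a vertex $u$ that was not excluded, $\mathbb E[2^H\mid u]=(1+\rho(u))^r\le e^{\beta+1}$. Summing over $y$ yields
$$\mathbb E_\tau N_\tau(T)\le X:=r^2e^{\beta+2}+1.$$
With $Z=2^r$ and $m_0=r^22^r$, we have $\kappa\to1/2$ as $r\to\infty$. Choosing $r$ large and $\eta$ small proves (b). $\square$

## APPENDIX G: PROOF OF PROPOSITION 1

Let $I(T)=I(h;x_T)$, measured in bits, and let $T^*$ attain $\mathrm{OFF}(B)=a$. Fano's inequality gives $I(T^*)\ge a\log m-1$.

For conditionally independent sensors, $I$ is monotone and submodular [13]. Posterior entropy lies in $[0,\log m]$. Polynomially many simulated readings therefore estimate all the values needed within $1/(2\beta B)$, with overall probability at least $2/3$.

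Each greedy step then gains at least $(I(T^*)-I(T))/B-1/(\beta B)$. After $\beta B$ steps, or once all sensors are selected,
$$I(T)\ge(1-e^{-\beta})I(T^*)-1\ge(1-e^{-\beta})\,a\log m-2.$$
A distribution of entropy $H$ has an atom of mass at least $2^{-H}$. Applying this to the posterior and using Jensen's inequality gives $O_{\rm acc}(T)\ge2^{I(T)}/m$, which proves the claim. $\square$
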